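\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage[ruled]{algorithm2e}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Online Convex Optimization with Pass/Fail Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

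\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in $\R^d$ under convex constraints that an adversary chooses afresh in every round and never reveals. The learner is told only whether the point it played was feasible. It sees no constraint value and no separating direction, and initially knows only a ball of radius $r$ that is always feasible. We determine the optimal trade-off between regret and the number of infeasible rounds, up to factors polynomial in $d$ and $\log(T/r)$. Over $T$ rounds, regret $R\geq\sqrt T$ can be achieved with $T/R$ infeasible rounds, and this many are necessary already in the plane. In particular, both can be kept to order $\sqrt T$. The benchmark is the best point that is feasible in every round, with no margin. Our algorithm builds on the approach of \citet{BR22} to fairness auditing, which converts an auditor's complaint into a penalty on the loss. We show how to construct such complaints from bare verdicts. The guarantees extend to verdicts issued by changing panels of auditors, whose acceptance regions need not be convex.
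\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
Decisions often have to be approved by someone who gives no reasons. A review board turns down a treatment plan. A compliance office blocks a portfolio. A machine shuts down under a proposed setting. The decision maker learns neither which requirement was broken nor by how much. The requirements also change from day to day, so a decision that passed yesterday may fail today.

The theory of online learning with changing constraints assumes much richer feedback. Regret $O(\sqrt T)$ and cumulative violation $\tilde O(\sqrt T)$ are achievable if each constraint function is revealed after the round \citep{SV24}. Bandit versions of the problem still reveal numerical values of the constraint. Work on individual fairness with human auditors \citep{GJKR18,BJW20,BR22} removes the numbers, but the auditor must point to a violated constraint. This gives the learner a direction in which it differs from every feasible benchmark. \citet{BR22}, following \citet{BJW20}, add a penalty in that direction to the loss and run a no-regret algorithm. A single regret bound then controls both the loss and the number of violations, and the auditor's thresholds never have to be learned.

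This leaves open the case in which the direction is withheld too. \emph{Can adversarially changing convex constraints be learned from pass/fail verdicts alone, at a cost polynomial in the dimension, and if so at what rate?} \citet{GJKR18} raised the possibility of such feedback for a fixed fairness metric. We consider the question for general online convex optimization, where we know of no earlier sublinear guarantee with polynomial dependence on the dimension.

Two standard tools do not apply. Membership-oracle methods find a separating hyperplane by querying one set many times, whereas we can query each set once. Bandit convex optimization needs convex observations, whereas a verdict is a step function. Far from the boundary of the feasible set, all nearby points receive the same verdict, and local exploration reveals nothing.

\subsection{Overview of Results}
We define the model in Section~\ref{sec:prelim}. Let $L$ be of order $d+\log(T/r)$, where $r$ is the radius of a known feasible ball. For every $\eta\in[1/T,1/\sqrt T]$, we give an algorithm with
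\[
\E[\text{regret}]\leq \mathrm{poly}(L)/\eta,\qquad \E[\text{number of rejected rounds}]\leq \mathrm{poly}(L)\,\eta T
\]
against adaptive adversaries (Theorem~\ref{thm:main}). We also show that regret $R$ forces $\Omega(T/R)$ rejections, even with $d=2$, a fixed linear loss and i.i.d.\ constraints (Theorem~\ref{thm:lower}).

The upper bound has three ingredients. First, the locations of rejected Gaussian probes yield a linear inequality that all benchmark points satisfy (Section~\ref{sec:stein}). Second, a noisy estimate of this inequality can be turned into a convex penalty that is exactly zero on the benchmark (Section~\ref{sec:alg}). This is why no margin is needed. Third, we connect the known ball to the current best guess by a ladder of exponential weights distributions. Either some level of the ladder produces a penalty, or each level is rejected about as rarely as the one below it (Section~\ref{sec:guarantees}).

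The degree of our polynomial is very large, and we have not optimized it. We treat integrals and maxima of log-concave functions as exactly computable, and make no claim about running time.

\subsection{Related Work}
Online convex optimization with long-term constraints was studied by \citet{MJY12}, including a variant in which the constraint is accessed through its values. \citet{SV24} handle adversarial constraints under full information. Among the partial information models, \citet{YLYXJC19} observe constraint values at one or two points, \citet{KMM23} observe values and gradients of the violated constraints, \citet{HA24} observe a fixed constraint at $d+1$ points, and \citet{Agg26} allows noisy values. All of these use more than the sign of the constraint.

Binary feasibility feedback is better understood when the constraint does not change. \citet{LSV18} and \citet{Mha22} optimize over a fixed convex set through a membership oracle, offline and online respectively. \citet{BMK23} and \citet{SY24} learn a fixed safety function from a known class.

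Our construction uses several ideas from zeroth-order optimization. One-point gradient estimates are due to \citet{FKM05}, and \citet{LG23} estimate both gradients and Hessians from Gaussian probes. Shaping a probe by the covariance of exponential weights, so that it is dominated in the convex order, comes from \citet{BLE17}. Temperature ladders are used in simulated annealing \citep{KV06}, and cuts near a centroid in the method of \citet{BV04}.

Closest to our approach are \citet{BJW20}, \citet{BR22} and \citet{Bec24}. The last of these obtains regret $O(\sqrt T)$ with $O(T^{3/4})$ violations. From this line we take the conversion of complaints into penalties, and the observation of \citet{BR22} that on a one-dimensional question a panel acts like a single representative member. These papers need an identified violation and state their guarantees against a benchmark with a margin. On the other hand, they handle contexts and large hypothesis classes, which we do not.

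\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\B$ for the unit ball of $\R^d$. The learner's decision set $\cX$ is compact and convex, with $r\B\subseteq\cX\subseteq\B$ for a known $r\in(0,1]$.

\subsection{Pass/Fail Auditors and Panels}
An auditor is described by the closed set $K\subseteq\R^d$ of decisions it accepts. The main case is that of convex $K$. To cover panels as well, we use the following notion.

\begin{definition}[Core]
The core of $K$ is the set $\core(K)$ of points $y\in K$ such that $K$ contains the segment $[y,x]$ for every $x\in K$.
\end{definition}

A convex set is its own core. Every core is convex, since for $y,y'\in\core(K)$ and $x\in K$ the whole triangle spanned by $x,y,y'$ lies in $K$.

\begin{definition}[Panel]
Let $K_1,\dots,K_k$ be closed convex sets and $\gamma\in(0,1]$. The corresponding panel rejects $x$ if $x\notin K_i$ for at least $\lceil\gamma k\rceil$ indices $i$.
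\end{definition}

The set accepted by a panel is closed but usually not convex. However, the representative auditor argument of \citet{BR22} applies along rays.

\begin{lemma}\label{lem:panel}
A point accepted by all members of a panel lies in the core of the set accepted by the panel.
\end{lemma}
\begin{proof}
Fix a ray starting at such a point. Member $i$ accepts the points of the ray up to some distance $s_i\in[0,\infty]$. The panel therefore agrees, on this ray, with the member whose $s_i$ is the $\lceil\gamma k\rceil$-th smallest. In particular, it accepts an initial segment of the ray.
\end{proof}

\subsection{Online Learning with Pass/Fail Feedback}
Algorithm~\ref{alg:protocol} describes the interaction. The environment may use everything that happened in earlier rounds, but not the learner's random draws in the current round.

\begin{algorithm}[ht]
\caption{Online Convex Optimization with Pass/Fail Feedback}\label{alg:protocol}
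\textbf{Input:} Horizon $T$, decision set $\cX$, radius $r$\;
\For{$t=1,\dots,T$}{
Environment secretly selects a continuous convex loss $f^t:\cX\to[0,1]$\;
Environment secretly selects a closed set $K^t$ with $r\B\subseteq\core(K^t)$\;
Learner plays $x^t\in\cX$ and suffers $f^t(x^t)$\;
Learner observes $f^t$ and the bit $\one[x^t\notin K^t]$\;
}
\end{algorithm}

\begin{definition}[Regret and failures]
Let $Q=\cX\cap\bigcap_{t=1}^T\core(K^t)$ and $F^t=\sum_{s\leq t}f^s$. We define
\[
\Reg=\sum_{t=1}^T f^t(x^t)-\inf_{y\in Q}F^T(y),\qquad \Fail=\sum_{t=1}^T\one[x^t\notin K^t].
\]
\end{definition}

For convex constraints, $Q$ is the usual benchmark of all decisions that are feasible in every round. For panels, Lemma~\ref{lem:panel} shows that $Q$ contains every decision to which no member ever objects.

\subsection{Log-Concave Densities}
Let $\cD\subset\R^n$ be a convex body and $U:\cD\to\R$ be continuous and convex. Let $w$ be the density proportional to $e^{-U}$, with mean $z$ and covariance $\Sigma$. We write $\bar U=U-\min U$ and $|u|_w=|\Sigma^{-1/2}u|$. The Hellinger distance is $H(w,w')=\big(\int(\sqrt w-\sqrt{w'})^2\big)^{1/2}$. The next lemma collects variants of standard facts, and is proved in Appendix~\ref{app}.

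\begin{lemma}\label{lem:lc}
The following hold.
\begin{enumerate}
\item For $\lambda\in(0,1]$, $\int e^{-\lambda\bar U}\leq\lambda^{-n}\int e^{-\bar U}$. Moreover, $\E_w\bar U\leq 2n$.
\item If an affine function $X$ has mean $0$ and variance $1$ under $w$, then $\Pr_w[X\geq 1/10]>1/4$.
\item If $|u|_w\leq 1/40$, then $z\pm u\in\cD$, and $\frac12(f(z+u)+f(z-u))\leq\E_w f$ for every continuous convex $f$.
\item Every $y\in\cD$ satisfies $|y-z|_w\leq n+1+\bar U(y)$.
\item Let $w'$ be log-concave, with mean $z'$ and covariance $\Sigma'$. If $\tau=H(w,w')$ is below a sufficiently small absolute constant, then $|z'-z|_w=O(\tau)$ and $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|=O(\tau)$.
\end{enumerate}
\end{lemma}

\section{Reduction to Exponential Weights with Penalties}\label{sec:reduction}
From now on $n=d+1$. We fix a sufficiently large absolute constant $C_0$ and set
\[
L=\lceil C_0(n+\log(T/r))\rceil,\qquad \sigma=L^{-7},\qquad \delta=L^{-18},\qquad \epsilon=L^{-28},\qquad m=L^{36}.
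\]
Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. Throughout, $\xi\sim N(0,I_n)$. Since $\E e^{|\xi|^2/4}=2^{n/2}$, our choice of $L$ gives
\begin{equation}\label{eq:tail}
\E\left[(1+|\xi|)^4\,\one[|\xi|\geq L]\right]\leq e^{-L}\leq\frac1{2T}.
\end{equation}

\subsection{From Verdicts to Directions}\label{sec:stein}
Let $V=\{0,\pm e_1,\dots,\pm e_n\}$. For $v\in V$ define a weight, a direction and an offset by
\[
\psi_v(\xi)=\max\{0,\,1+\ip v\xi/L\},\qquad g_v(\xi)=\psi_v(\xi)\xi-\nabla\psi_v(\xi),\qquad o_v(\xi)=\ip{g_v(\xi)}{\xi}-n\psi_v(\xi).
\]
When $|\xi|<L$, we have
\begin{equation}\label{eq:go}
g_v=\xi+\frac{(\xi\xi^\top-I)v}{L},\qquad o_0=\tr(\xi\xi^\top-I),\qquad |g_v|\leq 3L,\qquad |o_v|\leq 3L^2 .
\end{equation}
When $|\xi|\geq L$, both $|g_v|$ and $|o_v|$ are at most $(1+|\xi|)^4$.

\begin{lemma}\label{lem:stein}
For every closed $K\subseteq\R^n$, $Y\in\core(K)$ and $v\in V$,
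\[
\E\Big[\one[\xi\notin K]\,\big(\ip{g_v(\xi)}{Y}-o_v(\xi)\big)\Big]\leq 0 .
\]
\end{lemma}
\begin{proof}
Let $\varphi\geq0$ be the product of $\psi_v$ and the standard Gaussian density. Then $\nabla\varphi$ is the product of $-g_v$ and that density, so the expectation equals
\[
\int_{\R^n\setminus K}\big(n\varphi(\xi)+\ip{\nabla\varphi(\xi)}{\xi-Y}\big)\,d\xi .
\]
Use polar coordinates $\xi=Y+s\theta$. The integrand, multiplied by the Jacobian $s^{n-1}$, is $\frac{d}{ds}\big(s^n\varphi(Y+s\theta)\big)$. Since $Y\in\core(K)$, the rejected part of each ray is empty or a half-line $(s_0,\infty)$. The ray thus contributes $0$ or $-s_0^n\varphi(Y+s_0\theta)\leq0$.
\end{proof}

The inequality is linear in the verdict. It can therefore be summed over rounds with different auditors.

\subsection{Reduction}\label{sec:alg}
\paragraph{An extra coordinate} We work in the convex body $\cD=\{(x,h):x\in\cX,\ |x|\leq h\leq1\}\subset\R^n$, and write $h(p)$ for the last coordinate of $p$. This provides a linear upper bound on the norm of a decision. Losses and auditors ignore $h$, and playing $p$ means playing its first $d$ coordinates. Let
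\[
\tilde Q=\{(y,h)\in\cD:y\in Q\},\qquad S=\{(x,h):|x|\leq h\leq r\}.
\]
The set $\tilde Q$ is convex and lies in the core of every $K^t\times\R$. Also $S\subseteq\tilde Q$ and $\vol S\geq r^n\vol\cD$.

\paragraph{The ladder} Fix $\eta\in[1/T,1/\sqrt T]$. Let $M$ be the least integer with $\eta(1+\delta)^{-M}\leq r/(LT)$. For levels $j=0,\dots,M$, put
\[
\beta_j=\eta(1+\delta)^{j-M},\qquad a_j=\frac1{\beta_jT},\qquad \mu_j=\frac{\beta_j+1/T}{W},\qquad W=\sum_{j=0}^M(\beta_j+1/T).
\]
Using $\log(LT/r)\leq L/4$ and $\sum_j\beta_j=((1+\delta)\eta-\beta_0)/\delta$, we get
\begin{equation}\label{eq:ladder}
M+1\leq\frac L\delta=L^{19},\qquad \frac{\eta}{2\delta}\leq W\leq 2L^{19}\eta,\qquad L\leq a_0r\leq 2L .
\end{equation}
The learner maintains one convex function $\Phi^t$ on $\cD$, the cumulative loss plus all penalties so far. Level $j$ uses
\[
U^t_j=\beta_j\Phi^t+a_jh,\qquad Z^t_j=\int_\cD e^{-U_j^t},\qquad w_j^t=e^{-U_j^t}/Z_j^t .
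\]
We denote the mean and covariance of $w_j^t$ by $z_j^t$ and $\Sigma_j^t$. Level $0$ concentrates near the origin, and level $M$ has learning rate $\eta$. Lower levels have larger regret and are played less often. They also move more slowly, which gives them more time to collect verdicts.

\paragraph{Complaints} Each level stores the noise vectors of its rejected probes in a buffer. When the buffer of level $j$ reaches $m$ entries in round $t$, we compute the averages $\bar g_v,\bar o_v$ of $g_v,o_v$ over it. The buffer raises a \emph{complaint} if, for some $v\in V$,
\begin{equation}\label{eq:test}
|\bar g_v|\geq100\,\sigma\max\{\bar o_v,\sigma\}.
\end{equation}
Otherwise it is \emph{quiet}. For a complaint, we fix such a $v$ and define the affine functions
\begin{equation}\label{eq:cut}
X(p)=\ip{\frac{\bar g_v}{|\bar g_v|}}{\sigma A_j^{-1}(p-z_j^t)},\qquad \ell(p)=\min U_j^t+L\Big(X(p)-\frac1{50}\Big),
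\end{equation}
where $A_j$ is the matrix that shapes the probes of level $j$. The penalty raises $U_j^t$ to $\max\{U_j^t,\ell\}$. Algorithm~\ref{alg:main} gives the full procedure.

\begin{algorithm}[ht]
\caption{Exponential Weights with Constructed Complaints}\label{alg:main}
\textbf{Input:} $T$, $\cX$, $r$, $\eta$. Set $\Phi^1=0$\;
\For{$t=1,\dots,T$}{
\For{$j=0,\dots,M$}{
\If{$t=1$, or $Z_i^t<(1-\epsilon^2)Z_i^{s_j}$ for some level $i\in\{j-1,j\}$}{
Begin a new \emph{epoch} of level $j$: set $s_j=t$, $A_j=\sigma(\Sigma_j^t)^{1/2}$, and empty buffer $j$\;}
}
Draw $j\sim\mu$ and $\xi^t\sim N(0,I_n)$ independently\;
Play $z_j^t+A_j\xi^t$ if $|\xi^t|<L$, and the origin otherwise\;
If the play is rejected, add $\xi^t$ to buffer $j$\;
Set $\Phi=\Phi^t$\;
\If{buffer $j$ has $m$ entries}{
If it raises a complaint, set $\Phi=\max\{\Phi^t,(\ell-a_jh)/\beta_j\}$\;
Empty buffer $j$\;}
Set $\Phi^{t+1}=\Phi+f^t$\;
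}
\end{algorithm}

Each $\Phi^t$ is continuous and convex, and $\Phi^{t+1}\geq\Phi^t+f^t\geq\Phi^t\geq0$. The main result of this section says that penalties make progress and cost the benchmark nothing.

\begin{theorem}\label{thm:reduction}
Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item A complaint of level $j$ in round $t$ gives $Z_j^{t+1}\leq\frac45Z_j^t$, and hence ends that level's epoch.
\item There is an event $\cG$ of probability at least $1-e^{-L}$ on which $\Phi^t=F^{t-1}$ on $\tilde Q$ for all $t\leq T+1$.
\end{enumerate}
\end{theorem}

\paragraph{High-level proof idea} A buffer estimates the inequality of Lemma~\ref{lem:stein} with a small angular error. A distant benchmark point can therefore lie on the wrong side of the estimated hyperplane, so discarding that side would be unsound. But by Lemma~\ref{lem:lc}(4), $U_j^t$ is already large at distant points. Taking the maximum with $\ell$ leaves those benchmark points unchanged.

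The proof uses two lemmas. The first shows that little changes during an epoch.

\begin{lemma}\label{lem:epoch}
Let rounds $s,t$ lie in one epoch of level $j$. Then $H(w_i^s,w_i^t)=O(\epsilon)$ for levels $i\in\{j-1,j\}$, and
\[
\|\sigma^2A_j^{-1}\Sigma_j^tA_j^{-1}-I\|=O(\epsilon),\qquad |A_j^{-1}(z_j^s-z_j^t)|=O(\epsilon/\sigma).
\]
If $|\xi|<L$, then $|A_j\xi|_{w_j^t}\leq1/40$. In particular, every play lies in $\cX$.
\end{lemma}
\begin{proof}
Since $U_i^t\geq U_i^{s_j}$, we have $\int(w_i^tw_i^{s_j})^{1/2}\geq(Z_i^t/Z_i^{s_j})^{1/2}\geq1-\epsilon^2$. Thus $H(w_i^t,w_i^{s_j})\leq\sqrt2\epsilon$, and likewise for $s$. The displayed bounds follow from Lemma~\ref{lem:lc}(5). They give $|A_j\xi|_{w_j^t}\leq2\sigma L\leq1/40$, so Lemma~\ref{lem:lc}(3) applies.
\end{proof}

Let $I_j^t$ indicate that round $t$ adds an entry to buffer $j$. Let $\E_t$ denote expectation over the learner's draws in round $t$, given the past and $(f^t,K^t)$.

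\begin{lemma}\label{lem:estimate}
There is an event $\cG$ of probability at least $1-e^{-L}$ on which the following holds. Whenever buffer $j$ reaches $m$ entries in round $t$, every $v\in V$ and $y\in\tilde Q$ satisfy
\[
\ip{\bar g_v}{Y}\leq\bar o_v+L^{-15}(1+|Y|),\qquad\text{where }Y=A_j^{-1}(y-z_j^t).
\]
\end{lemma}
\begin{proof}
Let $\chi$ be one of the $O(n^2)$ functions $\pm1$, $\pm(g_v)_i/(3L)$, $\pm o_v/(3L^2)$. Put $\chi^s=I_j^s\chi(\xi^s)$, so that $|\chi^s|\leq I_j^s$ by \eqref{eq:go}. Let $\lambda=\sqrt{L/m}\leq1/2$. Since $e^{x-x^2}\leq1+x$ for $x\geq-1/2$,
\[
\E_s\exp\big(\lambda(\chi^s-\E_s\chi^s)-\lambda^2I_j^s\big)\leq1 .
\]
By Markov's inequality, on a fixed interval of rounds and except with probability $e^{-2L}$,
\begin{equation}\label{eq:conc}
\sum_s(\chi^s-\E_s\chi^s)\leq\lambda\sum_sI_j^s+2L/\lambda .
\end{equation}
Let $\cG$ be the event that \eqref{eq:conc} holds for all levels, intervals and $\chi$. There are $O(L^{19}T^2n^2)\leq e^L$ choices, so $\Pr[\cG]\geq1-e^{-L}$.

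Assume $\cG$, and consider the interval over which the buffer was filled. It lies in one epoch, and the right side of \eqref{eq:conc} equals $3\sqrt{Lm}$. Hence
\begin{equation}\label{eq:conc2}
\sum_s\E_sI_j^s\leq2m,\qquad
\Big|\bar g_v-\frac1m\sum_s\E_s[I_j^sg_v]\Big|+\Big|\bar o_v-\frac1m\sum_s\E_s[I_j^so_v]\Big|=O\Big(\frac{L^{5/2}}{\sqrt m}\Big).
\end{equation}
For a round $s$ of the interval, the point $Y^s=A_j^{-1}(y-z_j^s)$ lies in the core of $A_j^{-1}(K^s\times\R-z_j^s)$. Lemma~\ref{lem:stein} and \eqref{eq:tail} give
\[
\ip{\E_s[I_j^sg_v]}{Y^s}\leq\E_s[I_j^so_v]+e^{-L}(1+|Y^s|).
\]
This holds for all points of the core at once, so $y$ may be chosen in hindsight. By Lemma~\ref{lem:epoch}, $|Y^s-Y|=O(\epsilon/\sigma)$. Also $|\E_s[I_j^sg_v]|\leq3L\,\E_sI_j^s$. Summing over $s$, dividing by $m$ and using \eqref{eq:conc2},
\[
\ip{\bar g_v}{Y}\leq\bar o_v+O\Big(\frac{L^{5/2}}{\sqrt m}+\frac{L\epsilon}{\sigma}+\frac1m\Big)(1+|Y|).
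\]
The coefficient is $O(L^{-31/2})$, which is at most $L^{-15}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Consider a complaint of level $j$ in round $t$, and write $U=U_j^t$ and $Z=Z_j^t$.

Under $w_j^t$, the function $X$ in \eqref{eq:cut} has mean $0$ and, by Lemma~\ref{lem:epoch}, variance $1+O(\epsilon)$. By Lemma~\ref{lem:lc}(2), the set $\{X\geq1/25\}$ has mass more than $1/4$. On this set $\ell\geq\min U+L/50$, and so $\max\{U,\ell\}\geq\min U+\bar U/2+L/100$. Lemma~\ref{lem:lc}(1) now gives the first claim:
\[
Z_j^{t+1}\leq\int e^{-\max\{U,\ell\}}\leq\tfrac34Z+e^{-L/100}\,2^nZ\leq\tfrac45Z .
\]

For the second claim, assume $\cG$ and take $y\in\tilde Q$. Lemmas~\ref{lem:epoch} and~\ref{lem:lc}(4) give $\sigma|Y|\leq2(n+1+\bar U(y))$. Therefore
\begin{align*}
X(y)&\leq\frac{\sigma\bar o_v+L^{-15}(\sigma+\sigma|Y|)}{|\bar g_v|}&&\text{(Lemma~\ref{lem:estimate})}\\
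&\leq\frac1{100}+\frac{2n+3+2\bar U(y)}{100L}&&\text{(Eq.~\eqref{eq:test} and $\sigma^2=L^{-14}$)}\\
&\leq\frac1{50}+\frac{\bar U(y)}L .
\end{align*}
This says that $\ell(y)\leq U(y)$. So no complaint changes $\Phi$ at $y$.
\end{proof}

\section{Simultaneous Regret and Feasibility Guarantees}\label{sec:guarantees}
We now use the reduction to bound both objectives, and then show that the resulting trade-off is optimal.

\begin{theorem}\label{thm:main}
For every $\eta\in[1/T,1/\sqrt T]$ and every environment in the setting of Algorithm~\ref{alg:protocol}, Algorithm~\ref{alg:main} satisfies both of the following, with $L=O(d+\log(T/r))$:
\begin{enumerate}
\item \textbf{Regret:} $\E[\Reg]\leq5L^3/\eta$.
\item \textbf{Feasibility:} $\E[\Fail]\leq L^{133}\,\eta T$.
\end{enumerate}
\end{theorem}

Taking $\eta=1/\sqrt T$ and $K^t=\{c^t\leq0\}$ gives a statement in the usual language of adversarial constraints.

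\begin{corollary}
Let $c^t:\cX\to[-1,1]$ be adversarial continuous convex constraints that are nonpositive on $r\B$. Observing only whether $c^t(x^t)>0$, a learner can keep both its expected regret and $\E\sum_t\max\{c^t(x^t),0\}$ below $\mathrm{poly}(d,\log(T/r))\sqrt T$.
\end{corollary}

\subsection{Regret and the Number of Epochs}
As in \citet{BR22}, one bound on the penalized loss is used twice. It bounds the regret, and since losses are bounded it also limits the number of complaints.

\begin{lemma}\label{lem:potential}
On $\cG$, every level $j$ satisfies the following.
\begin{enumerate}
\item For all $y\in Q$, $\ \sum_t\E_{w_j^t}f^t-F^T(y)\leq2L^2/(\beta_j+1/T)$.
\item Level $j$ has at most $3L^2TW\mu_j/\epsilon^2$ epochs.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\beta_jT<1$, the first bound exceeds $T$ and is trivial. Otherwise $a_j\leq1$. Since $\Phi^{t+1}\geq\Phi^t+f^t$, Hoeffding's lemma gives
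\[
\log(Z_j^{t+1}/Z_j^t)\leq-\beta_j\E_{w_j^t}f^t+\beta_j^2/8 .
\]
The set $(1-\frac1T)(y,1)+\frac1TS$ lies in $\tilde Q$. On it, Theorem~\ref{thm:reduction} and convexity give $\Phi^{T+1}=F^T\leq F^T(y)+1$. Thus $Z_j^{T+1}\geq(r/T)^n\vol(\cD)\,e^{-\beta_j(F^T(y)+1)-1}$, while $Z_j^1\leq\vol\cD$. It follows that
\[
\sum_t\E_{w_j^t}f^t-F^T(y)\leq1+\frac{1+n\log(T/r)}{\beta_j}+\frac{\beta_jT}8\leq\frac{L^2}{\beta_j},
\]
where we used $\beta_j\leq1/\sqrt T$. As $\beta_j+1/T\leq2\beta_j$, the first claim holds.

For any level, integrating over $S$ alone and using $a_jr\leq2L$ gives
\[
\log(Z_j^1/Z_j^{T+1})\leq\beta_jT+2L+n\log(1/r)\leq\beta_jT+L^2 .
\]
Each completed epoch of level $j$ lowers $\log Z_j$ or $\log Z_{j-1}$ by at least $\epsilon^2$, and neither ever increases. The number of epochs is thus at most $1+2(\beta_jT+L^2)/\epsilon^2\leq3L^2(\beta_jT+1)/\epsilon^2$. Finally, $\beta_jT+1=TW\mu_j$.
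\end{proof}

\subsection{Counting Failures Along the Ladder}
Write $A_j^t$ for the matrix $A_j$ used in round $t$. Define
\[
q_j^t=\Pr_\xi\big[z_j^t+A_j^t\xi\notin K^t\times\R\big],\qquad N_j=\E\sum_{t=1}^Tq_j^t .
\]
Thus $N_j$ adds up the rejection probabilities of level $j$ over all rounds, whether or not it is played. We compare each $N_j$ to $N_{j-1}$, starting with the fact that neighboring levels are close.

\begin{lemma}\label{lem:neighbors}
On $\cG$, $H(w_j^t,w_{j-1}^t)\leq8n\delta$ for all $t$ and all $j\geq1$.
\end{lemma}
\begin{proof}
Let $U=\beta_j(\Phi^t-\min\Phi^t)+a_jh$, and define $U'$ in the same way for level $j-1$. Both summands are nonnegative, so $|U-U'|\leq\delta U$. At a minimizer of $\Phi^t$ we have $U\leq a_j$. At the origin, which lies in $\tilde Q$, we have $U\leq\beta_jT=1/a_j$. Hence $\min U\leq1$, and
\begin{align*}
\int\big(e^{-U/2}-e^{-U'/2}\big)^2&\leq\frac{\delta^2}4\int U^2e^{-(1-\delta)U}&&\text{(Mean value theorem)}\\
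&\leq2n^2\delta^2\int e^{-(1-1/n)U}&&\text{($U^2\leq8n^2e^{U/(2n)}$ and $\delta\leq\tfrac1{2n}$)}\\
&\leq2n^2\delta^2\,(1-\tfrac1n)^{-n}e^{1/n}\int e^{-U}&&\text{(Lemma~\ref{lem:lc}(1))}\\
&\leq16n^2\delta^2\int e^{-U}&&\text{($n\geq2$).}
\end{align*}
For nonzero $a,b$ in a normed space, the distance between $a/\|a\|$ and $b/\|b\|$ is at most $2\|a-b\|/\|a\|$. Apply this to $e^{-U/2}$ and $e^{-U'/2}$.
\end{proof}

The next lemma is the reason for the test \eqref{eq:test}. Rejections that raise no complaint are almost all accounted for by the level below.

\begin{lemma}\label{lem:step}
Let $\zeta=\frac12L^{-19}$. Then $N_0\leq1$, and for every $j\geq1$,
\[
(1-\zeta)N_j\leq N_{j-1}+4L^{94}\,TW .
\]
\end{lemma}
\begin{proof}
\emph{The bottom level.} On $\cG$ we have $\min U_0^t\leq U_0^t(0)\leq\beta_0T\leq1$. Since $U_0^t\geq a_0h$, Lemma~\ref{lem:lc}(1) gives $h(z_0^t)\leq(2n+1)/a_0\leq r/2$. If $|\xi|<L$, both points $z_0^t\pm A_0^t\xi$ lie in $\cD$, where $h\geq0$. Each of them therefore has $h\leq r$, lies in $S$, and is accepted. So $q_0^t\leq e^{-L}$ on $\cG$, and $N_0\leq2Te^{-L}\leq1$.

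\emph{A change of measure.} Fix $j\geq1$. In the noise coordinates of level $j$, the probe of level $j-1$ has law $N(u^t,P^t)$, where
\[
u^t=(A_j^t)^{-1}(z_{j-1}^t-z_j^t),\qquad P^t=(A_j^t)^{-1}(A_{j-1}^t)^2(A_j^t)^{-1}.
\]
Let $\rho^t$ be its density with respect to $N(0,I)$. Then
\begin{equation}\label{eq:change}
\E_t\big[I_j^t\,\rho^t(\xi^t)\big]\leq\mu_j\,q_{j-1}^t .
\end{equation}
Expanding the Gaussian densities,
\begin{equation}\label{eq:llr}
\log\rho^t(\xi)=\ip{b^t}{\xi}+\tr\big(C^t(\xi\xi^\top-I)\big)-\kappa^t,
\end{equation}
where, omitting $t$,
\[
b=P^{-1}u,\qquad C=\tfrac12(I-P^{-1}),\qquad \kappa=\tfrac12\big(u^\top P^{-1}u+\tr P^{-1}-n+\log\det P\big).
\]

Assume $\cG$. Lemmas~\ref{lem:neighbors}, \ref{lem:epoch} and~\ref{lem:lc}(5) give $|u^t|=O(L\delta/\sigma)$ and $\|P^t-I\|=O(L\delta)$. Since $\kappa=O(|u|^2+n\|P-I\|^2)$, we obtain
\begin{equation}\label{eq:size}
|b^t|=O(L^{-10}),\qquad\|C^t\|=O(L^{-17}),\qquad\kappa^t=O(L^{-20}).
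\end{equation}
Now let $s,t$ lie in one epoch of level $j$, so that $A_j^s=A_j^t$. By Lemma~\ref{lem:epoch}, each of $w_j$ and $w_{j-1}$ moves by $O(\epsilon)$ in Hellinger distance between these rounds. The same lemma, applied to level $j-1$, shows that the densities defining $A_{j-1}^s$ and $A_{j-1}^t$ are within $O(\epsilon)$ of $w_{j-1}^s$ and $w_{j-1}^t$. All the covariances involved agree up to a factor of $2$. Lemma~\ref{lem:lc}(5) thus gives $|u^s-u^t|=O(\epsilon/\sigma)$ and $\|P^s-P^t\|=O(\epsilon)$, and so
\begin{equation}\label{eq:drift}
|b^s-b^t|=O(L^{-21}),\qquad\|C^s-C^t\|=O(L^{-28}).
\end{equation}

\emph{Quiet buffers.} Consider a quiet buffer completed in round $t$. Let $\bar\xi$ and $\Gamma$ be the averages of $\xi$ and $\xi\xi^\top-I$ over it. Since \eqref{eq:test} fails, \eqref{eq:go} gives $|\bar g_v|\leq300\sigma L^2$ for every $v$. As $\Gamma e_i=\frac L2(\bar g_{e_i}-\bar g_{-e_i})$,
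\[
\sum_{i=1}^n|\Gamma e_i|\leq300n\sigma L^3\leq L^{-3}.
\]
In particular $\bar o_0=\tr\Gamma\leq L^{-3}$. The failure of \eqref{eq:test} for $v=0$ then gives the much stronger bound $|\bar\xi|\leq100L^{-10}$.

We average \eqref{eq:llr} over the rounds $s$ that contributed to the buffer. Replacing $b^s,C^s$ by $b^t,C^t$ costs $O(L^{-20})$, by \eqref{eq:drift} and $|\xi^s|<L$. Using $\rho\geq1+\log\rho$ and \eqref{eq:size},
\begin{equation}\label{eq:quiet}
\frac1m\sum_s\rho^s(\xi^s)\geq1-|b^t|\,|\bar\xi|-\|C^t\|\sum_i|\Gamma e_i|-O(L^{-20})\geq1-O(L^{-20})\geq1-\zeta .
\end{equation}

\emph{Summing.} A complaint ends the epoch, by Theorem~\ref{thm:reduction}. So in each epoch, all but at most $m$ of the stored rejections belong to quiet buffers. By \eqref{eq:quiet}, Lemma~\ref{lem:potential}(2) and $mL^2/\epsilon^2=L^{94}$, on $\cG$ we have
\[
(1-\zeta)\sum_tI_j^t\leq\sum_tI_j^t\rho^t(\xi^t)+3L^{94}\,TW\mu_j .
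\]
Outside $\cG$, the left side is at most $T$ and the right side is nonnegative. We take expectations, using \eqref{eq:change} and $\E_tI_j^t\geq\mu_j(q_j^t-e^{-L})$, and divide by $\mu_j\geq1/(TW)$. This gives
\[
(1-\zeta)N_j\leq N_{j-1}+3L^{94}\,TW+Te^{-L}(1+TW).
\]
The last term is at most $TW$, since $TW\geq1$ and $Te^{-L}\leq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The law of $\xi^t$ is symmetric, so Lemmas~\ref{lem:epoch} and~\ref{lem:lc}(3) give
\[
\E_tf^t(x^t)\leq\sum_j\mu_j\E_{w_j^t}f^t+e^{-L}.
\]
We apply Lemma~\ref{lem:potential}(1) on $\cG$, and the trivial bound $T$ outside it. By \eqref{eq:ladder},
\[
\E[\Reg]\leq\frac{2L^2(M+1)}W+2Te^{-L}\leq\frac{4L^3}\eta+1\leq\frac{5L^3}\eta .
\]
Next, $(1-\zeta)^M\geq1-\zeta M\geq1/2$. Iterating Lemma~\ref{lem:step} shows that every level satisfies
\[
N_j\leq2\big(1+4ML^{94}\,TW\big)\leq2+16L^{132}\eta T\leq L^{133}\eta T .
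\]
The origin is always accepted, so $\E[\Fail]\leq\sum_j\mu_jN_j\leq L^{133}\eta T$.
\end{proof}

\subsection{A Matching Lower Bound}
Regret of order $\sqrt T$ is unavoidable even without constraints \citep{CBL06}. The following theorem shows that the rest of the trade-off in Theorem~\ref{thm:main} is also tight, up to powers of $L$.

\begin{theorem}\label{thm:lower}
Let $\cX=[-\frac12,\frac12]^2$, $r=\frac14$ and $R\geq1$. Suppose a learner has $\E[\Reg]\leq R$ in every environment with the fixed loss $f(x)=\frac12-x_2$ and i.i.d.\ convex sets $K^t$. Then in one such environment,
\[
\E[\Fail]\geq\frac14\Big\lfloor\frac T{384R}\Big\rfloor .
\]
\end{theorem}
\begin{proof}
Draw $u$ uniformly from $[-\frac12,\frac12]$, and let $K_u=\{x\in\R^2:|x_1-u|\leq3f(x)\}$. This convex set contains $r\B$ and the point $(u,\frac12)$, whose loss is zero. Each round is independently \emph{strict} with probability $p=1/(384R)$. We set $K^t=K_u$ in strict rounds and $K^t=\R^2$ otherwise. The regret is then $\sum_tf(x^t)\geq0$. By Markov's inequality, it exceeds $8R$ with probability at most $1/8$.

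Couple this run with a reference run that uses the same randomness, but in which strict rounds reject every point. The runs agree until a strict round has $x^t\in K_u$, which we call a hit. In the reference run, the plays up to round $t$ are independent of $u$ and of whether round $t$ is strict. Also $\Pr_u[x\in K_u]\leq6f(x)$ for every $x\in\cX$. With expectation taken in the reference run,
\[
\Pr[\text{a hit occurs and }\Reg\leq8R]\leq6p\,\E\sum_tf(x^t)\,\one\Big[\sum_{s\leq t}f(x^s)\leq8R\Big]\leq48pR=\frac18 .
\]
So with probability at least $3/4$ there is no hit, and every strict round is a failure. A binomial variable is at least the floor of its mean with probability at least $1/2$ \citep{KB80}. Hence $\Fail\geq\lfloor pT\rfloor$ with probability at least $1/4$. The bound holds on average over $u$, and therefore for some $u$.
\end{proof}

\begin{remark}[On the order of play]
Polynomial dependence on $d$ is impossible if $K^t$ may depend on $x^t$. Take $\cX=[-\frac12,\frac12]^d$, which can be rescaled into $\B$ with $r=1/(4\sqrt d)$. Let $f(x)=\frac12-x_d$ and $K_u=\{x:|x_i-u_i|\leq3f(x)\text{ for all }i<d\}$, with $u$ uniform in $[-\frac12,\frac12]^{d-1}$. The environment uses $K_u$ if $f(x^t)\leq1/12$, and $\R^d$ otherwise. A point with $f\leq1/12$ lies in $K_u$ with probability at most $2^{1-d}$. For $T\leq2^{d-2}$, the run therefore agrees, with probability at least $1/2$, with one that rejects all such points. This forces $\E[12\,\Reg+\Fail]\geq T/2$.
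\end{remark}

\section{Conclusion and Future Directions}
Pass/fail verdicts suffice to learn under adversarial convex constraints, and the optimal product of regret and failures is $T$ up to factors polynomial in $d$ and $\log(T/r)$. Several questions remain. The first is the true dependence on the dimension, where our upper bound is surely far from tight. The second is whether the same trade-off holds when the losses, too, are observed only at the played point. The third concerns large policy classes. When complaints identify a violated constraint, \citet{BR22} pay only for the logarithm of the number of policies. Can bare verdicts give such a dependence against a benchmark with no margin?

\newpage
\appendix
\section{Omitted Proofs from Section~\ref{sec:prelim}}\label{app}
We use the following known facts \citep[Section~5]{LV07}. A nonconstant affine function of a log-concave random vector is log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, satisfies $\Pr[X\geq0]\geq1/e$, and has $\E X^4=O(1)$. By the triangle inequality, the last fact gives $\E X^4=O((\E X^2)^2)$ for every real log-concave $X$, centered or not.

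\begin{proof}[Proof of Lemma~\ref{lem:lc}]
(1) Let $p^*$ minimize $U$. By convexity, $\bar U(p^*+\lambda(p-p^*))\leq\lambda\bar U(p)$. The first claim follows by a change of variables. For $\lambda=1/2$ it reads $\E_we^{\bar U/2}\leq2^n$, and Jensen's inequality gives the second.

(2) We have $\Pr[X\geq1/10]\geq1/e-1/10>1/4$.

(3) Let $p=z+4u$. By (2), every closed halfspace containing $p$ has mass more than $1/4$. So $p$ cannot be strictly separated from $\cD$, and $p$ and $z+u$ lie in $\cD$. Subtract from $f$ an affine function supporting it at the interior point $z$. This does not affect the claimed inequality, and leaves $f\geq0=f(z)$. The convex set $\{f<f(p)\}$ excludes $p$, so it misses the interior of some closed halfspace containing $p$. Hence $\E_wf\geq f(p)/4\geq f(z+u)$. The same argument applies to $-u$.

(4) This extends the bound of \citet{KLS95} on the radius of an isotropic convex body. After an affine change of variables, assume $z=0$, $\Sigma=I$ and $y\neq0$. Let $\psi(p)=\frac12(1+\ip{y/|y|}{p})^2$, so that $\E_w\psi=1$. For $s\in(0,1)$, the map $p\mapsto(1-s)p+sy$ sends $\cD$ into itself, and $U((1-s)p+sy)\leq U(p)+s\bar U(y)$. Integrating $\psi w$ over the image of this map gives
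\[
1\geq(1-s)^ne^{-s\bar U(y)}\,\E_w\psi((1-s)p+sy)=(1-s)^ne^{-s\bar U(y)}\,\frac{(1+s|y|)^2+(1-s)^2}2 .
\]
Equality holds at $s=0$, so the derivative of the right side there is nonpositive. That derivative is $|y|-1-n-\bar U(y)$.

(5) For any function $g$, the Cauchy--Schwarz inequality gives
\[
|\E_{w'}g-\E_wg|\leq\tau\big(\sqrt{\E_wg^2}+\sqrt{\E_{w'}g^2}\big).
\]
Let $X$ be affine, with mean $0$ and variance $1$ under $w$. Taking $g=X^2$ and using the fourth moment bound, $|\E_{w'}X^2-1|\leq O(\tau)(1+\E_{w'}X^2)$. For small $\tau$, this yields $\E_{w'}X^2=1+O(\tau)$. Taking $g=X$ then gives $|\E_{w'}X|=O(\tau)$. So under $w'$, every such $X$ has mean $O(\tau)$ and variance $1+O(\tau)$, which is the claim.
\end{proof}

\end{document}
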